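# On the Robust Optimal Stopping Problem without Pasting or Full Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stopper maximizes an expected reward while an adversary selects the law from a nondominated set. Bayraktar and Yao, and Nutz and Zhang, proved that this game has a value when the stopper sees the whole path and the set of laws is stable under conditioning and pasting. We obtain the value, still in non-randomized stopping times, when the stopper sees only some coordinates and the set is not stable under pasting. Pasting is replaced by a local condition. It holds for tight unions of classes stable under conditioning and finite pasting, and for controlled SDEs with hidden types and arbitrary pathwise constraints. One observed coordinate must be noisy, but the adversary may watch this noise and control its volatility. Examples show that neither the noise nor the local condition can be dropped.

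**Keywords:** robust optimal stopping, controller-stopper game, volatility uncertainty, partial observation, time inconsistency, purification.

## 1 Introduction

Let $\mathcal P$ be a set of possibly mutually singular probabilities on the space of continuous paths, and let $Y$ be a reward process. The main theorem of Bayraktar and Yao [4, Theorem 5.1] gives

$$\sup_{\tau\in\mathcal T}\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Y_\tau]=\inf_{\mathbb P\in\mathcal P}\sup_{\tau\in\mathcal T}\mathbb E_{\mathbb P}[Y_\tau].\tag{1.1}$$

It rests on two structural hypotheses. The stopping times in $\mathcal T$ use the entire path, and $\mathcal P$ belongs to a family $\mathcal P(t,\omega)$ that is stable under conditioning and, in a weak sense, under pasting.

Our main result, Theorem 5.1, dispenses with both. The times in $\mathcal T$ use only $k$ of the $d$ coordinates, while the reward and the adversary may use all of them. We prove (1.1) for the closed convex hull of any tight set of laws that is *locally stable* and has one noisy observed coordinate. In the usual filtering model no closure is needed. The theorem also covers fully observed problems ($k=d$) in which pasting fails, for instance because the adversary has a fixed hidden parameter or a control budget.

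Two difficulties arise. First, the dynamic programming principle behind the upper Snell envelope of [4] is no longer available. Second, general minimax theorems only produce *randomized* stopping times. The usual remedy is to use the fine structure of the observed path as a random number. Here the adversary sees that number too and can adapt the law to it.

We therefore draw each random number at the last moment. Just before a decision date, a gambler's-ruin experiment on the noisy coordinate produces a coin with the required bias, whatever the volatility. If the coin says "stop", the adversary's reaction comes too late to affect the reward. If it says "continue", we condition on that outcome. This changes the law by a density that acts on a short time interval, and local stability says that such a change does not help the adversary.

The theorem does not contain that of [4], which needs no noise, tightness or closure, and which yields an optimal stopping time. Example 6.1 shows that in our generality the noise and the closure cannot be dropped, and that an optimal stopping time may not exist.

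**Relevant Literature.** Nutz and Zhang [13] proved (1.1) independently of [4], and obtained a saddle point under compactness. Earlier work treats drift control [10] and Markovian diffusions [2]. Perninge [14, 15] recently studied path-dependent games by nonlinear Snell envelopes and feedback stopping rules. In these works the stopper observes the state and controls can be concatenated.

The closest result without time consistency is that of Belomestny and Krätschmer [5]. They prove a minimax theorem in ordinary stopping times for *dominated* families, under a compactness condition and on an atomless filtration. We follow their plan of randomizing and then derandomizing. Randomized stopping is also used for Dynkin games with asymmetric information [7] and for Bermudan options [12]. Expectation constraints are known to destroy (1.1) in general [3].

Purification goes back to Dvoretzky, Wald and Wolfowitz [8]. The approximate version of Aumann et al. [1] uses information that is diffuse *given the opponent's information*, which our stopper does not have. Simon, Solan and Tomkowicz [16] use a conditionally atomless filtration as a public randomization device under a single probability. In differential games with asymmetric information, the value is usually obtained in random strategies [6].

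Section 2 fixes notation and Section 3 states the assumptions. Section 4 contains the derandomization results, which lead to the main theorem in Section 5. Section 6 treats controlled SDEs and the counterexamples. All proofs are in Section 7 and the Appendix.

## 2 Notation and Preliminaries

Let $\Omega=\{\omega\in C([0,T];\mathbb R^d):\omega(0)=0\}$, with canonical process $B$ and its raw filtration $\mathbf F=\{\mathcal F_t\}$. Put

$$\|\omega\|_t=\sup_{s\le t}|\omega(s)|,\qquad \operatorname{osc}_h(\omega)=\sup_{|u-v|\le h}|\omega(u)-\omega(v)|.$$

Fix $k\in\{1,\dots,d\}$. The stopper observes $O=(B^{(1)},\dots,B^{(k)})$, whose raw filtration is $\mathbf G=\{\mathcal G_t\}$. Let $\mathcal T$ be the set of $\mathbf G$-stopping times with values in $[0,T]$. We call $\tau\in\mathcal T$ *elementary* if it takes finitely many values and depends on $O$ at finitely many dates only.

Let $\mathrm{Lip}$ be the space of bounded Lipschitz functions on $\Omega$. For $f\in\mathrm{Lip}$, let $\|f\|_L$ be the least constant $C$ such that $|f|\le C$ and $|f(\omega)-f(\omega')|\le C(1\wedge\|\omega-\omega'\|_T)$. Let $\mathcal L_t$ be the set of $\mathcal G_t$-measurable, $[0,1]$-valued elements of $\mathrm{Lip}$.

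A *randomized rule* is a family $\xi=(\xi_t)_{t\in(0,T]}$ with $\xi_t\in\mathcal L_t$, such that $\xi_t\equiv0$ for all but finitely many $t$ and $\sum_t\xi_t=1$. These rules form a convex set $\mathcal R$. We write $Y_\xi=\sum_t\xi_tY_t$.

A *model* is a filtered probability space $(\Omega',\mathbf H=\{\mathcal H_t\},\mathbb Q)$ with an adapted process $X$ whose paths lie in $\Omega$. The filtration $\mathbf H$ may carry private information of the adversary. We fix a nonempty set $\mathcal M$ of models and let $\mathcal P$ be the set of laws of $X$. Every set of laws arises in this way from its *canonical models* $(\Omega,\mathbf F,\mathbb P,B)$.

Let $\operatorname{co}\mathcal P$ be the convex hull of $\mathcal P$, and $\overline{\mathcal P}$ the weak closure of $\operatorname{co}\mathcal P$. For $f\in\mathrm{Lip}$ set

$$\underline{\mathscr E}[f]:=\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[f]=\inf_{\mathbb P\in\overline{\mathcal P}}\mathbb E_{\mathbb P}[f].$$

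We use Fan's minimax theorem [9] in the following form. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space and $\mathcal C$ a convex set. If $J:\mathcal K\times\mathcal C\to\mathbb R$ is lower semicontinuous (l.s.c.) and convex in its first variable and concave in its second, then $\min_{\mathcal K}\sup_{\mathcal C}J=\sup_{\mathcal C}\min_{\mathcal K}J$.

## 3 Local Stability

**Standing assumption on the reward.**

**(Y)** $Y$ is Borel on $[0,T]\times\Omega$ and $\mathbf F$-adapted. Each $Y_t$ is l.s.c. on $\Omega$, and $\liminf_{u\downarrow t}Y_u\ge Y_t$ for $t<T$. Moreover $|Y_t|\le G$ for all $t$, where $G$ is l.s.c. and
$$\lim_{K\to\infty}\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[(G-K)^+]=0.$$

**Remark 3.1.** The reward need not be $\mathbf G$-adapted. Both semicontinuity requirements follow from the condition used in [4]: for some modulus of continuity $\rho$,

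$$Y_s(\omega)-Y_t(\omega')\le\rho\big(t-s+\|\omega(\cdot\wedge s)-\omega'(\cdot\wedge t)\|_T\big),\qquad s\le t,\quad\omega,\omega'\in\Omega.\tag{3.1}$$

**Standing assumptions on the models.**

**(T)** $\mathcal P$ is tight.

**(N)** In every model $X^{(1)}=A+M$, where $M$ is a continuous $\mathbf H$-local martingale. For each $t\in(0,T)$ there are numbers $r(h)>0$ such that, for every $\varepsilon>0$,

$$\lim_{h\downarrow0}\sup_{\mathcal M}\mathbb Q\Big(\sup_{u\in[t-h,t]}|A_u-A_{t-h}|>\varepsilon r(h)\ \text{ or }\ \langle M\rangle_t-\langle M\rangle_{t-h}<\frac{r(h)^2}{\varepsilon}\Big)=0.$$

**(L)** For all $t\in(0,T)$, $c\ge1$ and $f\in\mathrm{Lip}$,

$$\liminf_{h\downarrow0}\ \inf_{\mathcal M}\ \inf_{D\in\mathcal D(t,h,c)}\mathbb E_{\mathbb Q}[Df(X)]\ \ge\ \underline{\mathscr E}[f].$$

Here $\mathcal D(t,h,c)$ consists of the $\mathcal H_t$-measurable variables $D$ with $0\le D\le c$ and $\mathbb E_{\mathbb Q}[D\mid\mathcal H_{t-h}]=1$.

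Condition (N) holds with $r(h)=h^{2/3}$ if, uniformly over the models, $X^{(1)}$ has bounded drift and volatility bounded away from zero. It does not restrict the other coordinates.

By (T), $\overline{\mathcal P}$ is compact and

$$\varpi(h):=\sup_{\mathbb P\in\overline{\mathcal P}}\mathbb E_{\mathbb P}[1\wedge\operatorname{osc}_h]\longrightarrow0\qquad(h\downarrow0).\tag{3.2}$$

For every $\mathcal F_t$-measurable $f\in\mathrm{Lip}$ and every model we have

$$\mathbb E_{\mathbb Q}\big|f(X)-f(X_{\cdot\wedge(t-h)})\big|\le\|f\|_L\,\varpi(h).\tag{3.3}$$

We call (L) *local stability*. To compare it with pasting, write $\omega\otimes_t\tilde\omega$ for concatenation at time $t$. Write $\mathbb P^{t,\omega}$ for the conditional law of the increments after $t$, given $\mathcal F_t$. Call a class $\mathcal P_0$ *stable* if for each $t$ there is a set $\mathcal Q^t$ of laws of such increments with the following properties for every $\mathbb P\in\mathcal P_0$.

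- (a) The set of $\omega$ with $\mathbb P^{t,\omega}\in\mathcal Q^t$ has outer $\mathbb P$-measure one.
- (b) Let $A_1,\dots,A_m\in\mathcal F_t$ be disjoint and $\|\cdot\|_t$-bounded, and let $\mathbb P_1,\dots,\mathbb P_m\in\mathcal Q^t$. Replacing $\mathbb P^{t,\omega}$ by $\mathbb P_j$ on each $A_j$ gives an element of $\mathcal P_0$.

These properties follow from (P1) and the finite pasting property of [4, Remark 3.3(3)], with $\mathcal Q^t=\bigcup_\omega\mathcal P(t,\omega)$.

**Proposition 3.1.** *Let $\mathcal P$ be tight and use its canonical models. Each of the following conditions implies (L).*

1. *For every $t\in(0,T)$ and $f\in\mathrm{Lip}$ there is a uniformly bounded family $\Phi$ of $\mathcal F_t$-measurable functions, with a common modulus of continuity, such that each $\mathbb P\in\mathcal P$ admits $\varphi\in\Phi$ with*
$$\mathbb E_{\mathbb P}[f\mid\mathcal F_t]\ge\varphi\quad\mathbb P\text{-a.s.},\qquad \mathbb E_{\mathbb P}[\varphi]\ge\underline{\mathscr E}[f].\tag{3.4}$$
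2. *$\mathcal P$ is the union of an arbitrary collection of stable classes.*

**Remark 3.2.** For a time-consistent class, $\varphi$ is the conditional nonlinear expectation of $f$, and the two inequalities in (3.4) express conditioning and pasting. The added freedom is that $\varphi$ may depend on $\mathbb P$. Pasting itself is lost under unions, already for two Brownian laws with different constant drifts.

## 4 Removing the Randomization

Assume (Y), (T), (N) and (L) throughout this section, and put $V(\mathbb P)=\sup_{\tau\in\mathcal T}\mathbb E_{\mathbb P}[Y_\tau]$. The first step is a standard application of Fan's theorem.

**Proposition 4.1.** *The function $V$ is l.s.c. on $\overline{\mathcal P}$, and*
$$\min_{\mathbb P\in\overline{\mathcal P}}V(\mathbb P)=\sup_{\xi\in\mathcal R}\inf_{\mathbb P\in\overline{\mathcal P}}\mathbb E_{\mathbb P}[Y_\xi].$$

The next lemma constructs the coin. It is nearly $\{0,1\}$-valued, yet shortly before time $t$ even the adversary's forecast of it is close to the prescribed probability.

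**Lemma 4.1.** *Let $t\in(0,T)$, $g\in\mathcal L_t$ and $\gamma>0$. For all sufficiently small $h$ there is $g_h\in\mathcal L_t$ such that, in every model,*
$$\mathbb E_{\mathbb Q}\big[g_h(X)(1-g_h(X))\big]\le\gamma,\qquad \mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}[g_h(X)\mid\mathcal H_{t-h}]-g(X)\big|\le\gamma.$$

Local stability lets us substitute this coin for a single randomized decision. Below, $g$ is the probability of continuing at time $t$.

**Proposition 4.2.** *Let $t\in(0,T)$, $g\in\mathcal L_t$ and $a,f\in\mathrm{Lip}$, where $a$ is $\mathcal F_t$-measurable. For every $\varepsilon>0$ there is $g'\in\mathcal L_t$ with*
$$\sup_{\mathbb P\in\overline{\mathcal P}}\mathbb E_{\mathbb P}[g'(1-g')]\le\varepsilon,\qquad \underline{\mathscr E}[a+g'f]\ge\underline{\mathscr E}[a+gf]-\varepsilon.$$

Treating the decision dates one at a time gives the following result.

**Proposition 4.3.** *For every $\xi\in\mathcal R$ and $\varepsilon>0$ there is an elementary $\tau\in\mathcal T$ with*
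$$\inf_{\mathbb P\in\overline{\mathcal P}}\mathbb E_{\mathbb P}[Y_\tau]\ge\inf_{\mathbb P\in\overline{\mathcal P}}\mathbb E_{\mathbb P}[Y_\xi]-\varepsilon.$$

## 5 Robust Optimal Stopping

**Theorem 5.1.** *Assume (Y), (T), (N) and (L), and let $1\le k\le d$ be arbitrary.*

1. *The game over $\overline{\mathcal P}$ has a value in non-randomized stopping times, and a least favorable law exists:*
$$v:=\sup_{\tau\in\mathcal T}\inf_{\mathbb P\in\overline{\mathcal P}}\mathbb E_{\mathbb P}[Y_\tau]=\min_{\mathbb P\in\overline{\mathcal P}}\sup_{\tau\in\mathcal T}\mathbb E_{\mathbb P}[Y_\tau].\tag{5.1}$$
*The supremum on the left may be restricted to elementary stopping times.*

2. *If $\mathcal P$ is closed, every element of $\overline{\mathcal P}$ is a mixture of elements of $\mathcal P$, and $v=\sup_{\tau}\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Y_\tau]$. If $\mathcal P$ is closed and convex, (1.1) holds.*

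3. *Suppose that $Y$ satisfies (3.1), and that the laws of $O$ under $\mathcal P$ have uniformly integrable densities with respect to one probability $\lambda$. Then, with no closedness assumption,*
$$\sup_{\tau\in\mathcal T}\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Y_\tau]=\inf_{\mathbb P\in\operatorname{co}\mathcal P}\sup_{\tau\in\mathcal T}\mathbb E_{\mathbb P}[Y_\tau]=v.$$

**Remark 5.1.** (1) A least favorable law holds every mixture of stopping times to at most $v$. Thus a secret randomization device does not increase the stopper's value.

(2) Consider the continuous semimartingale laws whose drift and diffusion matrix lie in a compact convex set on which the $(1,1)$ diffusion entry is positive. This class is compact and stable [13, Example 3.8]. By Proposition 3.1, parts 1 and 2 apply to any finite union of such classes, for every $k$. The laws of the observation itself are in general nondominated here.

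## 6 Example: Controlled SDEs with Hidden Types and Pathwise Constraints

Let $\Theta$ and $\mathbb A$ be Polish spaces. Let $b$ and $\sigma$ be Borel maps on $[0,T]\times\Omega\times\Theta\times\mathbb A$ with values in $\mathbb R^d$ and $\mathbb R^{d\times n}$. Suppose that, for some $\kappa>0$, both $\phi=b$ and $\phi=\sigma$ satisfy

$$|\phi(t,\omega,\theta,u)-\phi(t,\omega',\theta,u)|\le\kappa\|\omega-\omega'\|_t,\qquad|\phi(t,0,\theta,u)|\le\kappa.\tag{6.1}$$

Fix a set $\Pi$ of probabilities on $\Theta$ and a set $\mathcal A\subset\Theta\times\mathbb A^{[0,T]}$. Both are arbitrary.

An *admissible system* is a filtered probability space satisfying the usual conditions and carrying

- an $n$-dimensional $\mathbf H$-Brownian motion $W$;
- an $\mathcal H_0$-measurable type $\vartheta$ whose law is in $\Pi$;
- a progressively measurable control $\alpha$ with $(\vartheta,\alpha)\in\mathcal A$ almost surely.

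Its state is the unique solution of

$$X_t=\int_0^tb(u,X,\vartheta,\alpha_u)\,du+\int_0^t\sigma(u,X,\vartheta,\alpha_u)\,dW_u.\tag{6.2}$$

Assume that an admissible system exists. Let $\mathcal P$ be the set of all resulting laws, and let $\mathcal M$ contain one admissible system for each law.

The dynamics of [4, Section 6] correspond to $\sigma(t,\omega,\theta,u)=u$. The set $\mathcal A$ can impose a budget, a bound on the number of switches, or a control range that depends on the type. It need not be closed under concatenation.

**Proposition 6.1.** *These models satisfy (T) and (L), and $\sup_{\mathcal P}\mathbb E_{\mathbb P}\|B\|_T^p<\infty$ for all $p\ge1$. If the norm of the first row of $\sigma$ is bounded away from zero, they also satisfy (N).*

In the standard filtering model the signal may be degenerate, and (1.1) holds exactly as written.

**Corollary 6.1.** *Suppose that the first $k$ rows of $\sigma$ equal $(I_k,0)$, that the first $k$ components of $b$ are bounded, and that $\Pi$ is convex. Let $Y$ be a Borel adapted reward satisfying (3.1) and $|Y_t|\le C(1+\|B\|_T^p)$. Then (1.1) holds for $\mathcal P$.*

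The last example shows the limits of Theorem 5.1.

**Example 6.1.** Let $T=3$, $d=2$, $k=1$ and $Y=B^{(2)}$. Let $X^{(2)}_t=\int_0^t\alpha_u\,du$, where

$$\alpha\in[0,1]\text{ on }[0,1],\qquad \alpha=-x\text{ on }(1,2],\qquad\alpha=z\text{ on }(2,3].$$

Here $x=\int_0^1\alpha_u\,du$, and $z\in[0,1]$ is $\mathcal H_2$-measurable. Thus $Y_1=x$, $Y_2=0$ and $Y_3=z$.

1. *No optimal stopping time.* Let $X^{(1)}=W$ and require $x+z=1$ a.s. All assumptions hold and $v=1/2$, but no $\tau\in\mathcal T$ guarantees $1/2$.

2. *(L) cannot be dropped.* Let $X^{(1)}=W$ and require only $\mathbb E[x+z]=1$. Then (Y), (T) and (N) hold. The left side of (5.1) is at most $1/4$ and the right side is at least $1/2$.

3. *(N) cannot be dropped.* Let $X^{(1)}=0$ and require $x+z=1$ a.s. Then (Y), (T) and (L) hold. The left side of (5.1) is $0$ and the right side is at least $1/2$.

4. *The closure cannot be dropped.* Let $\vartheta=(\nu,j)\in[1,2]\times\{0,1\}$, $X^{(1)}=\nu W$, $\alpha=j$ on $[0,1]$, and $z=1-j$. Let $\Pi$ consist of the laws under which $j$ is a fair coin, $\nu$ is uniform given $j=0$, and $\nu$ has finite support given $j=1$. All assumptions hold and $\mathcal P$ is convex. The left side of (1.1) is at most $1/2$ and the right side is $1$.

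## 7 Proofs

### 7.1 Proofs of the results in Section 3

**Proof of Proposition 3.1.**

**1)** Fix $t,c,f$ and $\mathbb P\in\mathcal P$, and take $\varphi$ as in (3.4). Let $D\in\mathcal D(t,h,c)$ and $\varphi_h=\varphi(B_{\cdot\wedge(t-h)})$. Since $\mathbb E_{\mathbb P}[(D-1)\varphi_h]=0$ and $|D-1|\le c$,

$$\mathbb E_{\mathbb P}[Df]\ge\mathbb E_{\mathbb P}[D\varphi]=\mathbb E_{\mathbb P}[\varphi]+\mathbb E_{\mathbb P}[(D-1)(\varphi-\varphi_h)]\ge\underline{\mathscr E}[f]-c\,\mathbb E_{\mathbb P}|\varphi-\varphi_h|.$$

The family $\Phi$ has a common bound and a common modulus. By (3.2), the last term therefore tends to zero uniformly in $\mathbb P$ and $\varphi$. This proves (L).

**2)** We verify condition 1. For each stable class $\mathcal P_0$ in the union, put

$$\varphi(\omega)=\inf_{\mathbb P'\in\mathcal Q^t}\mathbb E_{\mathbb P'}[f(\omega\otimes_t\cdot)].$$

Each function under the infimum is bounded by $\|f\|_L$ and is $\|f\|_L$-Lipschitz for $\|\cdot\|_t$. Hence so is $\varphi$. For $\mathbb P\in\mathcal P_0$, property (a) gives the first inequality in (3.4).

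Partition $\Omega$ into countably many nonempty sets $A_j\in\mathcal F_t$ of $\|\cdot\|_t$-diameter at most $\varepsilon$. Choose $\mathbb P_j\in\mathcal Q^t$ that is $\varepsilon$-optimal at one point of $A_j$. Applying (b) to the first $m$ sets gives

$$\underline{\mathscr E}[f]\le\mathbb E_{\mathbb P}[\varphi]+(1+2\|f\|_L)\varepsilon+2\|f\|_L\,\mathbb P\Big(\bigcup_{j>m}A_j\Big).$$

Letting $m\to\infty$ and then $\varepsilon\to0$ gives the second inequality. ∎

### 7.2 Proofs of the results in Section 4

We begin with two observations.

*Reduction to bounded rewards.* The map $\mathbb P\mapsto\mathbb E_{\mathbb P}[(G-K)^+]$ is affine and l.s.c., so it has the same supremum over $\overline{\mathcal P}$ as over $\mathcal P$. Replacing $Y$ by $(Y\wedge K)\vee(-K)$ changes every expected payoff by at most this supremum, which tends to zero as $K\to\infty$. Truncation preserves (Y) and (3.1), and lower semicontinuity of $V$ survives uniform limits. We may thus assume $|Y|\le K$ in this subsection and the next.

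*Continuation probabilities.* For $y\in[-K,K]^n$ and $g\in[0,1]^{n-1}$, set $g_n=0$ and

$$\Psi(y,g)=\sum_{i=1}^ng_1\cdots g_{i-1}(1-g_i)\,y_i=y_1+\sum_{i=1}^{n-1}g_1\cdots g_i\,(y_{i+1}-y_i).\tag{7.1}$$

This is a convex combination of the $y_i$, and it is affine in each $g_i$. Hence

$$|\Psi(y,g)-\Psi(y,g')|\le2K\sum_{i<n}|g_i-g_i'|.\tag{7.2}$$

**Proof of Proposition 4.1.** We first show that $V(\mathbb P)=\sup_{\xi\in\mathcal R}\mathbb E_{\mathbb P}[Y_\xi]$.

For $\xi\in\mathcal R$ and $u\in(0,1)$, the time $\tau^u=\min\{t:\sum_{s\le t}\xi_s>u\}$ belongs to $\mathcal T$, and $Y_\xi=\int_0^1Y_{\tau^u}\,du$. Thus $\mathbb E_{\mathbb P}[Y_\xi]\le V(\mathbb P)$.

Conversely, let $\tau\in\mathcal T$ and $t_i=iT/n$. Put

$$\tau_n=\min\{t_i:t_i>\tau\}\wedge T,\tag{7.3}$$

with $\min\emptyset=\infty$. By (Y) and Fatou's lemma, $\liminf_n\mathbb E_{\mathbb P}[Y_{\tau_n}]\ge\mathbb E_{\mathbb P}[Y_\tau]$. Moreover $Y_{\tau_n}=\Psi((Y_{t_i})_i,e)$ with $e_i=\mathbf 1_{\{\tau\ge t_i\}}$.

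By regularity of the law of $O_{\cdot\wedge t_i}$, each $e_i$ is an $L^1(\mathbb P)$-limit of functions $g_i\in\mathcal L_{t_i}$. For such $g$, the weights in (7.1) form a rule in $\mathcal R$. Now (7.2) gives the reverse inequality.

Each $Y_\xi$ is bounded and l.s.c. Therefore $\mathbb E_{\mathbb P}[Y_\xi]$ is l.s.c. in $\mathbb P$ and affine in each variable. It follows that $V$ is l.s.c., and Fan's theorem on $\overline{\mathcal P}\times\mathcal R$ gives the stated identity. ∎

**Proof of Lemma 4.1.** Put $s=t-h$, $r=r(h)$ and $\beta=\gamma/2$. Let $U$ be the functional of Lemma A.1 on $[s,t]$, and define

$$g_h(\omega)=1\wedge\frac1\beta\Big(g(\omega_{\cdot\wedge s})-U\Big(\frac{\omega^{(1)}-\omega^{(1)}(s)}{r}\Big)\Big)^+.$$

Since $U$ is Lipschitz, $g_h\in\mathcal L_t$. In a given model, put

$$\zeta=g(X_{\cdot\wedge s}),\qquad N=\frac{M-M_s}{r},\qquad\chi=1\wedge\frac{(\zeta-U(N))^+}{\beta}.$$

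Then $\mathbf 1_{\{U(N)\le\zeta-\beta\}}\le\chi\le\mathbf 1_{\{U(N)<\zeta\}}$, and $\chi(1-\chi)$ is at most the difference of these two indicators. With $R=\{\max_{[s,t]}|N|<1\}$, Lemma A.1 gives

$$\mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}[\chi\mid\mathcal H_s]-\zeta\big|\le\beta+\mathbb Q(R),\qquad\mathbb E_{\mathbb Q}[\chi(1-\chi)]\le\beta+2\mathbb Q(R).\tag{7.4}$$

As $h\downarrow0$, the following quantities tend to zero uniformly over the models.

- $\mathbb Q(R)$, by (N) and (A.2).
- $\mathbb E_{\mathbb Q}|\zeta-g(X)|$, by (3.3).
- $\mathbb E_{\mathbb Q}|g_h(X)-\chi|$, by (N), because
$$|g_h(X)-\chi|\le1\wedge\frac{\sup_{u\in[s,t]}|A_u-A_s|}{r\beta}.$$

The map $x\mapsto x(1-x)$ is 1-Lipschitz on $[0,1]$, and $\beta<\gamma$. So (7.4) yields both assertions for small $h$. ∎

**Proof of Proposition 4.2.** Choose $\eta\in(0,1)$ with $\eta\|f\|_L\le\varepsilon/4$. Replacing $g$ by $g\vee\eta$ changes $\underline{\mathscr E}[a+gf]$ by at most $\varepsilon/4$. It therefore suffices to treat $g\ge\eta$ with a loss of $3\varepsilon/4$.

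Put $c=2/\eta$, and choose $\gamma\in(0,\varepsilon]$ with $c\gamma\|f\|_L\le\varepsilon/4$. Take $h$ so small that Lemma 4.1 applies, that $c\|a\|_L\varpi(h)\le\varepsilon/4$, and that

$$\mathbb E_{\mathbb Q}[D\,(a+gf)(X)]\ge\underline{\mathscr E}[a+gf]-\varepsilon/4\tag{7.5}$$

for all models and all $D\in\mathcal D(t,h,c)$. The last requirement can be met by (L).

Let $g'=g_h$. Since $g'(1-g')$ is bounded and continuous, the bound $\mathbb E_{\mathbb P}[g'(1-g')]\le\varepsilon$ extends from $\mathcal P$ to $\overline{\mathcal P}$.

Fix a model and suppress the argument $X$. Put $\bar g=\mathbb E_{\mathbb Q}[g'\mid\mathcal H_{t-h}]$ and

$$D=\frac{g'}{\bar g}\ \text{ on }\{\bar g\ge\eta/2\},\qquad D=1\ \text{ on }\{\bar g<\eta/2\}.$$

Then $D\in\mathcal D(t,h,c)$. On the first set, $g'-Dg=D(\bar g-g)$. On the second, $c|\bar g-g|\ge1\ge|g'-Dg|$. Thus $|g'-Dg|\le c|\bar g-g|$ in both cases, and

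$$\big|\mathbb E_{\mathbb Q}[(g'-Dg)f]\big|\le c\gamma\|f\|_L\le\varepsilon/4.\tag{7.6}$$

Since $a$ is $\mathcal F_t$-measurable, (3.3) gives

$$\big|\mathbb E_{\mathbb Q}[(1-D)a]\big|=\Big|\mathbb E_{\mathbb Q}\big[(1-D)\big(a(X)-a(X_{\cdot\wedge(t-h)})\big)\big]\Big|\le c\|a\|_L\varpi(h)\le\varepsilon/4.\tag{7.7}$$

Finally,
$$a+g'f=D(a+gf)+(1-D)a+(g'-Dg)f.$$
By (7.5)–(7.7), $\mathbb E_{\mathbb Q}[a+g'f]\ge\underline{\mathscr E}[a+gf]-3\varepsilon/4$. The function $g'$ does not depend on the model, so we may take the infimum over $\mathcal M$. ∎

**Proof of Proposition 4.3.** It suffices to lose at most a constant multiple of $\varepsilon\in(0,1)$, with a constant depending only on $K$.

**1)** *Passing to continuation probabilities.* Mix $\xi$ with the rule "stop at $T$", giving the latter weight $\varepsilon$. This loses at most $2K\varepsilon$, and we may now assume $\xi_T\ge\varepsilon$. Let $t_1<\dots<t_n=T$ be the dates used by $\xi$. If $n=1$, take $\tau=T$.

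Otherwise put $S_0=1$ and $S_i=1-\sum_{j\le i}\xi_{t_j}$. For $1\le i<n$ we have $S_i\ge\varepsilon$, so $g_i=S_i/S_{i-1}$ belongs to $\mathcal L_{t_i}$. Moreover $Y_\xi=\Psi((Y_{t_i})_i,g)$.

**2)** *Making the rewards Lipschitz.* The functions

$$y_i^m(\omega)=\inf_{\omega'\in\Omega}\{Y_{t_i}(\omega')+m\|\omega-\omega'\|_{t_i}\}$$

are $\mathcal F_{t_i}$-measurable, Lipschitz and bounded by $K$. By (Y) they increase to $Y_{t_i}$ as $m\to\infty$.

Let $\ell=\inf_{\overline{\mathcal P}}\mathbb E_{\mathbb P}[Y_\xi]$. The open sets $\{\mathbb P:\mathbb E_{\mathbb P}[\Psi(y^m,g)]>\ell-\varepsilon\}$ increase with $m$ and cover the compact set $\overline{\mathcal P}$. Hence some $y=y^m$ satisfies $\underline{\mathscr E}[\Psi(y,g)]\ge\ell-\varepsilon$.

**3)** *Replacing the decisions.* Fix $i<n$. By (7.1), $\Psi(y,g)=a+g_if$, where $a,f\in\mathrm{Lip}$ do not involve $g_i$, and

$$a=y_1+\sum_{j<i}g_1\cdots g_j(y_{j+1}-y_j)$$

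is $\mathcal F_{t_i}$-measurable. Apply Proposition 4.2 with tolerance $\varepsilon/n$, successively for $i=1,\dots,n-1$. Each replacement lies in $\mathcal L_{t_i}$, so the proposition applies again at the next step. We obtain $g_i'\in\mathcal L_{t_i}$ with

$$\underline{\mathscr E}[\Psi(y,g')]\ge\ell-2\varepsilon,\qquad\sup_{\overline{\mathcal P}}\mathbb E_{\mathbb P}[g_i'(1-g_i')]\le\varepsilon/n.\tag{7.8}$$

**4)** *Rounding.* Let $\pi\omega$ be the piecewise linear interpolation of $\omega$ on a finite grid of mesh at most $\delta$ that contains $0,t_1,\dots,t_n$. Put $e_i=\mathbf 1_{\{g_i'\circ\pi>1/2\}}$. Let $\tau$ be the first $t_i$, $i<n$, with $e_i=0$, and let $\tau=T$ if there is none.

Each $e_i$ depends only on the grid values of $O$ up to $t_i$, so $\tau$ is an elementary stopping time. Also $Y_\tau\ge\Psi(y,e)$. Since $\min(x,1-x)\le2x(1-x)$ on $[0,1]$,

$$|e_i-g_i'|\le2g_i'(1-g_i')+2|g_i'-g_i'\circ\pi|.$$

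We have $\|\omega-\pi\omega\|_T\le\operatorname{osc}_\delta(\omega)$. Therefore (7.2) and (7.8) give, for all $\mathbb P\in\overline{\mathcal P}$,

$$\mathbb E_{\mathbb P}[Y_\tau]\ge\ell-2\varepsilon-4K\varepsilon-4K\varpi(\delta)\sum_{i<n}\|g_i'\|_L.$$

For small $\delta$ the last term is at most $\varepsilon$ in absolute value. ∎

### 7.3 Proofs of the results in Section 5

**Proof of Theorem 5.1.**

**1)** By Propositions 4.1 and 4.3,

$$\min_{\overline{\mathcal P}}V=\sup_{\xi\in\mathcal R}\inf_{\overline{\mathcal P}}\mathbb E_{\mathbb P}[Y_\xi]\le\sup_{\tau\text{ elementary}}\inf_{\overline{\mathcal P}}\mathbb E_{\mathbb P}[Y_\tau]\le\sup_{\tau\in\mathcal T}\inf_{\overline{\mathcal P}}\mathbb E_{\mathbb P}[Y_\tau]\le\min_{\overline{\mathcal P}}V.$$

So all these quantities are equal.

**2)** If $\mathcal P$ is closed, it is compact. Its mixtures form a continuous affine image of the compact convex set of probabilities on $\mathcal P$, so they include all of $\overline{\mathcal P}$. The expectation of $Y_\tau$ under a mixture is an average of its expectations under elements of $\mathcal P$. Hence the infima over $\mathcal P$ and over $\overline{\mathcal P}$ agree. If $\mathcal P$ is also convex, then $\overline{\mathcal P}=\mathcal P$.

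**3)** Clearly
$$v\le\sup_{\tau}\inf_{\mathcal P}\mathbb E_{\mathbb P}[Y_\tau]\le\inf_{\operatorname{co}\mathcal P}V.$$
It remains to show that $\inf_{\operatorname{co}\mathcal P}V\le v$.

Let $V_n$ be defined like $V$, using only stopping times with values $t_i=iT/n$, $1\le i\le n$. Applying (3.1) to the times (7.3) gives $V\le V_n+\varepsilon_n$ on $\overline{\mathcal P}$, where

$$\varepsilon_n=\sup_{\overline{\mathcal P}}\mathbb E_{\mathbb P}\big[2K\wedge\rho(T/n+\operatorname{osc}_{T/n})\big]\longrightarrow0.$$

Fix $n$. Let $\mathbb P^*$ attain the minimum in (5.1), and take $\mathbb P_m\in\operatorname{co}\mathcal P$ converging weakly to $\mathbb P^*$. For $\mathbb P\in\operatorname{co}\mathcal P$, let $z_i^{\mathbb P}$ be the $\lambda$-density of the signed measure $E\mapsto\mathbb E_{\mathbb P}[Y_{t_i}\mathbf 1_{\{O\in E\}}]$.

These densities are uniformly integrable. By the Dunford–Pettis theorem, a subsequence of $(z_i^{\mathbb P_m})_{i\le n}$ converges weakly in $L^1(\lambda)^n$. Each $Y_{t_i}$ is continuous by (3.1). Testing against bounded continuous functions of $O$ therefore shows that the limit is the vector of the corresponding densities $z_i^{\mathbb P^*}$.

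By Mazur's lemma, there are $\mathbb P_m'\in\operatorname{co}\mathcal P$ with $z_i^{\mathbb P_m'}\to z_i^{\mathbb P^*}$ in norm for every $i$. Every $\tau\in\mathcal T$ is a Borel function of $O$, so

$$|V_n(\mathbb P_m')-V_n(\mathbb P^*)|\le\sum_{i\le n}\big\|z_i^{\mathbb P_m'}-z_i^{\mathbb P^*}\big\|_{L^1(\lambda)}\longrightarrow0.$$

Thus $\inf_{\operatorname{co}\mathcal P}V\le V_n(\mathbb P^*)+\varepsilon_n\le v+\varepsilon_n$. Let $n\to\infty$. ∎

### 7.4 Proofs of the results in Section 6

**Proof of Proposition 6.1.** By (6.1), the Burkholder–Davis–Gundy inequality and Gronwall's lemma, every admissible system satisfies

$$\mathbb E\|X\|_T^p\le C_p,\qquad\mathbb E\sup_{u\in[s,t]}|X_u-X_s|^p\le C_p(t-s)^{p/2},\qquad p\ge2.\tag{7.9}$$

The constants do not depend on the system. Kolmogorov's criterion gives (T).

On an interval of length $h$, the drift part of $X^{(1)}$ moves by at most $\kappa h(1+\|X\|_T)$. If the first row of $\sigma$ has norm at least $\sigma_0>0$, the quadratic variation grows by at least $\sigma_0^2h$. This gives (N) with $r(h)=h^{2/3}$.

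*To prove (L), we keep the control and resample the Brownian motion on the short interval.* Fix an admissible system and $D\in\mathcal D(t,h,c)$, and put $s=t-h$. Take the product of $(\Omega',\mathbf H,D\cdot\mathbb Q)$ with a Wiener space carrying a Brownian motion $W^0$. Call the product measure $\widetilde{\mathbb Q}$, use the augmented product filtration, and define

$$\widetilde W_u=W_{u\wedge s}+\big(W^0_{(u\vee s)\wedge t}-W^0_s\big)+\big(W_{u\vee t}-W_t\big).$$

This is a Brownian motion in that filtration, as we check on each of the three intervals.

- On $[0,s]$, because $D\cdot\mathbb Q=\mathbb Q$ on $\mathcal H_s$.
- On $[s,t]$, because $W^0$ is independent of the first factor.
- On $[t,T]$, because $D$ is $\mathcal H_t$-measurable, so later increments of $W$ keep their law and their independence of the past.

The law of $\vartheta$ is unchanged. The constraint $(\vartheta,\alpha)\in\mathcal A$ still holds almost surely, since $D\cdot\mathbb Q\ll\mathbb Q$. So $(\widetilde W,\vartheta,\alpha)$ is admissible, and the law of its state $\widetilde X$ lies in $\mathcal P$.

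Stochastic integrals are preserved under absolutely continuous changes of measure. Under $\widetilde{\mathbb Q}$, the processes $X$ and $\widetilde X$ thus satisfy the same equation on $[0,s]$ and on $[t,T]$. In particular they agree on $[0,s]$. By (7.9) and $D\le c$,

$$\widetilde{\mathbb E}\|X-\widetilde X\|_t^2\le2(c+1)C_2h.$$

The Lipschitz estimate and Gronwall's lemma on $[t,T]$ then give $\widetilde{\mathbb E}\|X-\widetilde X\|_T^2\le Cch$, with $C$ independent of the system and of $D$. Therefore

$$\mathbb E_{\mathbb Q}[Df(X)]=\widetilde{\mathbb E}[f(X)]\ge\widetilde{\mathbb E}[f(\widetilde X)]-\|f\|_L\sqrt{Cch}\ge\underline{\mathscr E}[f]-\|f\|_L\sqrt{Cch}.$$

This proves (L). ∎

**Proof of Corollary 6.1.** Proposition 6.1 and Remark 3.1 give the standing assumptions. The set $\mathcal P$ is convex: a coin tossed at time zero can select between two admissible systems, and $\Pi$ is convex.

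The observation is a Brownian motion plus a drift bounded by some constant $C_0$. By Girsanov's theorem, its law has a density with respect to Wiener measure whose second moment is at most $e^{C_0^2T}$. These densities are uniformly integrable, so Theorem 5.1(3) applies. ∎

**Proof of the claims in Example 6.1.** Cases 1, 3 and 4 are covered by Proposition 6.1. In case 2, (Y), (T) and (N) are immediate. In all four cases,

$$0\le Y_\tau\le x\mathbf 1_{\{\tau\le2\}}+z\mathbf 1_{\{\tau>2\}}.\tag{7.10}$$

Also $\mathbb E_{\mathbb P}[Y_1+Y_3]=1$ on $\overline{\mathcal P}$, so $V\ge1/2$ there.

**1)** Under the control $\alpha=1/2$ on $[0,1]$, we have $Y\le1/2$, with equality only at times $1$ and $3$. Theorem 5.1 therefore gives $v=1/2$.

Suppose that $\tau$ guarantees $1/2$. The same control forces $\tau\in\{1,3\}$ almost surely under Wiener measure. Let $N_u$ be the continuous version of the conditional probability of $\{\tau=1\}$ given $W$ up to time $u$. For controls adapted to $W$,

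$$\mathbb E[Y_\tau]=\mathbb E[xN_1+(1-x)(1-N_1)]=1-N_0+\mathbb E\int_0^1\alpha_u(2N_u-1)\,du.$$

The controls $\alpha=0$ and $\alpha=1$ force $N_0=1/2$. The control $\alpha_u=\mathbf 1_{\{N_u<1/2\}}$ then gives

$$\mathbb E[Y_\tau]=\frac12-\mathbb E\int_0^1(1-2N_u)^+\,du<\frac12,$$

because $N$ is continuous and $N_1=0$ with probability $1/2$. This is a contradiction.

**2)** Given $\tau$, let $p$ be the Wiener probability of $\{\tau>2\}$. Choose $\alpha=p$ on $[0,1]$ and $z=\mathbf 1_{\{\tau\le2\}}$. Then $\mathbb E[x+z]=1$, and (7.10) gives $\mathbb E[Y_\tau]\le p(1-p)\le1/4$.

**3)** Each $\tau\in\mathcal T$ equals the same constant in all models. Take $x=0$ if that constant is at most $2$, and $x=1$ otherwise. The payoff is zero by (7.10).

**4)** The law of $X$ depends affinely on the prior, and $\Pi$ is convex, so $\mathcal P$ is convex. The quadratic variation on $[0,1]$ reveals $\nu$. Against a known prior, stop at $1$ if $\nu$ lies in the finite support associated with $j=1$, and at $3$ otherwise. This earns $1$.

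For a fixed $\tau$, let $q(u)$ be the probability of $\{\tau\le2\}$ when the observation is $uW$. By (7.10),

$$\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Y_\tau]\le\frac12\inf_{[1,2]}q+\frac12\int_1^2(1-q(u))\,du\le\frac12.\qquad∎$$

## Appendix: A Technical Lemma

The following lemma puts the classical gambler's-ruin identity into a form that is Lipschitz in the path.

**Lemma A.1.** *For continuous $z:[s,t]\to\mathbb R$ with $z(s)=0$, let*
$$U(z)=\max_{u\in[s,t]}\min\Big\{-\min_{[s,u]}z,\ 1-\max_{[s,u]}z\Big\}.$$
*Then $U$ is 1-Lipschitz for the uniform norm.*

*Let $N$ be a continuous $(\mathbf H,\mathbb Q)$-local martingale on $[s,t]$ with $N_s=0$. Put $R=\{\max_{[s,t]}|N|<1\}$ and $p=\mathbb Q(R\mid\mathcal H_s)$. For every $\mathcal H_s$-measurable $\zeta$ with values in $[0,1]$,*
$$\mathbb Q(U(N)<\zeta\mid\mathcal H_s)\le\zeta+p,\qquad\mathbb Q(U(N)\le\zeta\mid\mathcal H_s)\ge\zeta-p.\tag{A.1}$$
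*The second inequality holds for every $\mathcal H_s$-measurable $\zeta\le1$. Moreover, for every $\varepsilon>0$,*
$$\mathbb Q(R)\le\mathbb Q(\langle N\rangle_t<1/\varepsilon)+\varepsilon.\tag{A.2}$$

**Proof.** Maxima and minima of 1-Lipschitz functionals are 1-Lipschitz, which gives the first claim.

Let $\varsigma$ be the first time at which $\zeta+N$ lies in $\{0,1\}$, or $t$ if there is none. Put $Z=\zeta+N_\varsigma\in[0,1]$. The stopped process is a bounded martingale, so $\mathbb E_{\mathbb Q}[Z\mid\mathcal H_s]=\zeta$. Outside $R$ we have $Z\in\{0,1\}$.

If $Z=0$, the choice $u=\varsigma$ shows that $U(N)\ge\zeta$. If $Z=1$, then $-\min_{[s,u]}N\le\zeta$ for $u\le\varsigma$, and $1-\max_{[s,u]}N\le\zeta$ for $u\ge\varsigma$. So $U(N)\le\zeta$ in that case. Consequently,

$$\mathbf 1_{\{U(N)<\zeta\}}-\mathbf 1_R\le Z\le\mathbf 1_{\{U(N)\le\zeta\}}+\mathbf 1_R.$$

Conditioning on $\mathcal H_s$ gives (A.1). Its second inequality is trivial on the set where $\zeta<0$.

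Finally, let $\varsigma'$ be the exit time of $N$ from $(-1,1)$, capped at $t$. Then $\mathbb E_{\mathbb Q}\langle N\rangle_{\varsigma'}=\mathbb E_{\mathbb Q}[N_{\varsigma'}^2]\le1$, and $\varsigma'=t$ on $R$. Markov's inequality gives (A.2). ∎

## References

[1] R. J. Aumann, Y. Katznelson, R. Radner, R. W. Rosenthal and B. Weiss, Approximate purification of mixed strategies, *Math. Oper. Res.* 8 (1983).

[2] E. Bayraktar and Y.-J. Huang, On the multidimensional controller-and-stopper games, *SIAM J. Control Optim.* 51 (2013).

[3] E. Bayraktar, Y.-J. Huang and Z. Zhou, On hedging American options under model uncertainty, *SIAM J. Financial Math.* 6 (2015).

[4] E. Bayraktar and S. Yao, On the robust optimal stopping problem, *SIAM J. Control Optim.* 52 (2014); arXiv:1301.0091.

[5] D. Belomestny and V. Krätschmer, Minimax theorems for American options in incomplete markets without time-consistency, arXiv:1708.08904. See also the version with T. Hübner and S. Nolte, *Finance Stoch.* 23 (2019).

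[6] P. Cardaliaguet and C. Rainer, Stochastic differential games with asymmetric information, *Appl. Math. Optim.* 59 (2009).

[7] T. De Angelis, N. Merkulov and J. Palczewski, On the value of non-Markovian Dynkin games with partial and asymmetric information, *Ann. Appl. Probab.* 32 (2022).

[8] A. Dvoretzky, A. Wald and J. Wolfowitz, Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, *Ann. Math. Statist.* 22 (1951).

[9] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* 39 (1953).

[10] I. Karatzas and I.-M. Zamfirescu, Martingale approach to stochastic differential games of control and stopping, *Ann. Probab.* 36 (2008).

[11] M. Larsson, A. Ramdas and J. Ruf, A complete characterization of testable hypotheses, arXiv:2601.05217. Their Theorem 1.8 applies the compactness argument of Proposition 4.1 to tests.

[12] T. Misirpashayev, Constructive model-free lower bound for Bermudan options, arXiv:2611.38922.

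[13] M. Nutz and J. Zhang, Optimal stopping under adverse nonlinear expectation and related games, *Ann. Appl. Probab.* 25 (2015).

[14] M. Perninge, A nonlinear Snell envelope representation for path-dependent controller-stopper games, arXiv:2606.10494.

[15] M. Perninge, Feedback stopping rules in path-dependent controller-stopper games, arXiv:2607.22882.

[16] R. S. Simon, E. Solan and G. Tomkowicz, Multiplayer stopping games with a conditionally atomless filtration, arXiv:2611.07184.
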